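\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Unbiased Second-Order Newton-Based Extremum Seeking for Static Maps with Optimal Noise Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Newton-based extremum seeking algorithm is given that reaches a nondegenerate directional inflection point of a multivariable static map without bias. When the directional slope is concave, the noise-free input converges from every initial estimate, at any assigned exponential rate, with one arbitrary probing frequency and no tuning to the map. Measurement noise of unknown amplitude $\eps$, below a threshold that depends on the map, the initial estimate and the design parameters, leaves an error $O(\eps^{1/3})$. Without concavity the same estimate holds locally, for every $\eps$. For maximization of the $n$th derivative along an axis the exponent is $1/(n+2)$. No deterministic algorithm that is exact on the concave class has a better exponent on any map of that class. For inflection points with two or more inputs, exactness on all unimodal slopes is shown to exclude any tolerance to noise. A local continuous-time version with simultaneous sinusoidal probing is also proved.
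\end{abstract}

\section{Introduction}

Extremum seeking (ES) optimizes an unknown plant from measurements of its output. Its modern theory starts with the local stability proof in \cite{KW}, which was followed by sampled-data designs \cite{TP} and semiglobal results \cite{TNM}. The Newton-based design of \cite{GKN} frees the convergence rate of multivariable ES from the unknown Hessian.

In some plants, such as the refrigeration system of \cite{Vinther}, the desired operating point is where the map is steepest. Mills and Krsti\'c \cite{MK} maximize higher derivatives of scalar maps. Ghaffari and Oliveira \cite{GO} treat the slope of a multivariable map along a given axis with their second-order Newton-based ES (SONES). Their Theorem~1 states that, for small gains of order $\delta$ and small probing amplitudes $a$, there is a locally exponentially stable periodic solution within $O(\delta+|a|^2)$ of the inflection point. The result is local, the limit is biased, the rate is of order $\delta$, and the measurement is free of noise.

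Other work addresses parts of these limitations. The authors of \cite{Servo} characterize the probing signals from which derivatives of any order can be demodulated, and \cite{MAK} derives semiglobal practical stability of an ES loop from global stability of its model-based counterpart. These results are exact only in the limit of small parameters. Yilmaz, Diagne and Krsti\'c \cite{YDK} remove the bias of first-order ES with a decaying probing amplitude and a growing demodulation gain. Their analysis uses the vanishing of the gradient at the target, which fails at a general inflection point, and their robust variant retains a steady oscillation. In derivative-free optimization, \cite{BBN} selects finite-difference intervals from an estimated noise level, and \cite{ALT} studies stochastic optimization of derivatives under strong convexity.

This paper asks whether one algorithm can find an inflection point exactly when there is no noise and remain accurate under bounded noise of unknown size. The two demands conflict. Removing the bias calls for $a\to0$, while noise of size $\eps$ enters the estimate of the third derivative as $\eps/a^3$. The estimates therefore become meaningless at a time that the algorithm does not know. In first-order ES one can fall back on comparing outputs. Here even the objective, a slope, is obtained by differentiating noisy data.

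The proposed algorithm uses concavity to compute error bounds for its own derivative estimates. From these it certifies nested boxes that contain the target, and the estimate never leaves a certified box. When the noise takes over, the current box already has diameter $O(\eps^{1/3})$. Theorem~\ref{thm:main} gives
\[
|\theta(t)-\theta^*|\le C_0e^{-\lambda t}+C\eps^{1/3}
\]
for the applied input, with any assigned $\lambda$. Under the hypothesis of \cite{GO} alone, this holds locally and for all $\eps$. For a concave slope it holds from any initial estimate and for small $\eps$, with no small design parameter and no growth bound on the map. Derivatives of every order along the axis are covered. The algorithm is a sampled-data redesign, and no new claim is made about the original SONES equations. Theorem~\ref{thm:ct} obtains the local estimate, for small $\lambda$, with a continuous-time loop that keeps the probing frequencies of \cite{GO}. Theorem~\ref{thm:lower} shows that the exponent is optimal among exact deterministic algorithms and that, with two or more inputs, concavity cannot be relaxed to unimodality. The author knows of no earlier inflection-seeking result that combines exact convergence with a noise bound of this kind.

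Several ingredients are borrowed. Harmonic demodulation of higher derivatives is used in \cite{MK}, and the effect of convexity on averaged estimates at finite amplitude is exploited in \cite{MKA}. Localizing an optimizer from function values by convexity goes back to \cite{NY}; see also \cite{Agarwal}. Safeguarding a Newton step by a gradient step is standard \cite{CSV}. That a shape constraint can replace tuning in the estimation of an inflection point is known in scalar regression \cite{Feng}.

Section~\ref{sec:der} formulates the problem and constructs the estimates. Section~\ref{sec:alg} gives the algorithm and the main theorem. The continuous-time version is in Section~\ref{sec:ct}, the lower bounds are in Section~\ref{sec:lower}, and an example is worked out in Section~\ref{sec:ex}. Conclusions follow in Section~\ref{sec:con}. The Appendix treats the probing frequencies of the continuous-time version.

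\section{High-Order Derivatives with Measured Error Bounds}\label{sec:der}

Consider the static map with measurement noise
\begin{equation}
y(t)=h(\theta(t))+d(t),\qquad \theta\in\R^p,\quad |d(t)|\le\eps,
\end{equation}
where $d$ is any measurable signal. Neither $h$ nor $\eps$ is known. Fix an axis $m$ and an order $n\ge1$, and denote
\begin{equation}
G=\frac{\partial^nh}{\partial\theta_m^n},\qquad H=\nabla G,\qquad T=\nabla^2G.
\end{equation}
The goal is to maximize $G$. For $n=1$, the vector $H$ is column $m$ of the Hessian of $h$, and the maximizer is the directional inflection point of \cite{GO}.

\begin{assumption}\label{as:1}
On an open convex set $U$, the map $h$ is continuous and $n$ times differentiable in $\theta_m$, and $G\in\mathcal C^2(U)$. There is $\theta^*\in U$ with $H(\theta^*)=0$ and $T^*:=T(\theta^*)<0$.
\end{assumption}

For $n=1$, every $\mathcal C^3$ map satisfying Assumption~1 of \cite{GO} qualifies. Throughout, $|\cdot|$ is the Euclidean or spectral norm, $e_i$ is the $i$th unit vector, balls are closed, and $Q(x,r)=\{z:|z-x|_\infty\le r\}$.

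Fix any frequency $\omega>0$. A \emph{reading} at $z$ with amplitude $a$ lasts two periods. In the first, the input travels along a straight segment to $z+ae_m$, starting and ending at rest. In the second, with time counted from its start, $\theta(t)=z+a\cos(\omega t)e_m$ is applied and the number
\begin{equation}\label{eq:read}
\hat G(z,a)=\frac{c_n}{a^n}\,\frac{\omega}{2\pi}\int_0^{2\pi/\omega}y(t)\cos(n\omega t)\,\dif t
\end{equation}
is recorded, where $c_n=2^nn!$. A sequence of readings can thus be executed by a continuously differentiable input.

\begin{lemma}\label{lem:read}
Let $w$ be the probability density on $[-1,1]$ proportional to $(1-u^2)^{n-1/2}$. If the probed segment lies in $U$, then
\begin{gather}
|\hat G(z,a)-G_a(z)|\le c_n\eps/a^n,\label{eq:noise}\\
G_a(z):=\int_{-1}^1G(z+aue_m)w(u)\,\dif u.
\end{gather}
If $G$ is concave, then $G_a(z)$ is nonincreasing in $a$, and $0\le G(z)-G_a(z)\le La^2/2$ for any bound $L$ of $|T|$ on the segment.
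\end{lemma}

\begin{IEEEproof}
Jacobi's transformation \cite[Ch.~II]{Watson} states that, for $f\in\mathcal C^n[-1,1]$,
\[
\int_0^\pi\! f(\cos\tau)\cos n\tau\,\dif\tau=\int_0^\pi\!\frac{f^{(n)}(\cos\tau)\sin^{2n}\tau}{1\cdot3\cdots(2n-1)}\,\dif\tau .
\]
With $f(u)=h(z+aue_m)$, the noise-free reading is therefore a multiple of $G_a(z)$, with a factor depending only on $n$. Taking $h=\theta_m^n/n!$ shows that the factor is one, since the mean of $\cos^n\tau\cos n\tau$ is $2^{-n}$. This gives \eqref{eq:noise}. The function $s\mapsto G(z+se_m)+G(z-se_m)$ is even and concave, hence nonincreasing for $s\ge0$. Since $w$ is even, this and Taylor's formula give the other claims.
\end{IEEEproof}

At a given amplitude $a$, write $\hat G_i^\pm=\hat G(z\pm ae_i,a)$ and define
\begin{align}
\hat H_i(z)&=\frac{\hat G_i^+-\hat G_i^-}{2a},\label{eq:H}\\
E_i(z)&=\frac{4\hat G(z,a)-2\hat G(z,2a)-\hat G_i^+-\hat G_i^-}{2a}+a,\label{eq:E}\\
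\hat T_{ij}(z)&=\sum_{\sigma,\sigma'=\pm1}\frac{\sigma\sigma'\,\hat G(z+\sigma ae_i+\sigma'ae_j,a)}{4a^2}.\label{eq:T}
\end{align}
The last formula is used for $i\le j$, and $\hat T$ is completed symmetrically. The measured quantity $E_i$ bounds the error of $\hat H_i$, however large the derivatives of $G$ are.

\begin{lemma}\label{lem:est}
Let $G$ be concave, and suppose that noise changes each reading in \eqref{eq:H}--\eqref{eq:T} by at most $\eta a^2$, where $0\le\eta\le1/5$. If the ball of radius $2a$ about $z$ lies in $U$ and $|T|\le L$ on it, then
\begin{equation}\label{eq:cert}
|\hat H_i(z)-H_i(z)|\le E_i(z)\le(4L+2)a.
\end{equation}
If the ball of radius $3a$ lies in $U$ and $|T-T^*|\le\eta'$ on it, then
\begin{equation}\label{eq:Terr}
|\hat T(z)-T^*|\le p(\eta+\eta').
\end{equation}
\end{lemma}

\begin{IEEEproof}
First let $d=0$. The function
\[
D(\theta)=G(z)+H(z)^\top(\theta-z)-G(\theta)
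\]
is convex and nonnegative, and $D(z)=0$. Define $D_a$ in the same way as $G_a$, and put $D^\pm=D_a(z\pm ae_i)\ge0$. Averaging against $w$ preserves affine functions, so
\begin{align*}
2a(\hat H_i-H_i)&=D^--D^+,\\
2a(E_i-a)&=D^++D^-+2\big(D_{2a}(z)-2D_a(z)\big).
\end{align*}
Convexity gives $D(z+2v)\ge2D(z+v)$, and hence $D_{2a}(z)\ge2D_a(z)$. Thus $|\hat H_i-H_i|\le E_i-a$. Also $D\le2La^2$ on the ball, so $E_i-a\le4La$. Noise changes $\hat H_i$ by at most $\eta a$ and $E_i$ by at most $4\eta a$. Since $5\eta\le1$, \eqref{eq:cert} follows.

The noise-free value of \eqref{eq:T} is an average of $T_{ij}$ over the points $z+se_i+s'e_j+aue_m$ with $|s|,|s'|\le a$ and $|u|\le1$. Noise changes it by at most $\eta$. Every entry of $\hat T-T^*$ is therefore at most $\eta+\eta'$ in modulus, which gives \eqref{eq:Terr}.
\end{IEEEproof}

The error bounds at $2p$ points suffice to localize $\theta^*$.

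\begin{lemma}\label{lem:test}
Let $G$ be concave, and let $z^{i,\sigma}\in Q(x,\rho)\cap U$, for $1\le i\le p$ and $\sigma=\pm1$, be points at which the first inequality of \eqref{eq:cert} holds for all components. Suppose that, for every $i$ and $\sigma$,
\begin{equation}\label{eq:test}
\sigma\hat H_i-E_i>2\sum_{j\ne i}\big(|\hat H_j|+E_j\big)\quad\text{at }z^{i,\sigma}.
\end{equation}
Then $\theta^*\in Q(x,3\rho)$.
\end{lemma}

\begin{IEEEproof}
Suppose $b=|\theta^*-x|_\infty>3\rho$. Choose $i,\sigma$ with $\sigma(\theta_i^*-x_i)=-b$, and let $z=z^{i,\sigma}$. By \eqref{eq:test}, $\sigma H_i(z)>2\sum_{j\ne i}|H_j(z)|$. Since $b+\rho<2(b-\rho)$,
\begin{align*}
H(z)^\top(\theta^*-z)\le{}&-(b-\rho)\sigma H_i(z)\\
&+(b+\rho)\sum_{j\ne i}|H_j(z)|<0.
\end{align*}
But concavity gives $H(z)^\top(\theta^*-z)\ge G(\theta^*)-G(z)\ge0$.
\end{IEEEproof}

\section{Unbiased Second-Order Newton-Based ES}\label{sec:alg}

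The designer chooses a rate $\lambda>0$, a radius $\rho_0>0$, a box $B_0$ and an estimate $\theta(0)=\hat\theta_0\in B_0$. A box is a product of closed intervals, and $B_0=\R^p$ is allowed. The algorithm runs in rounds of $6p^2+8p+3$ readings. The duration of a round and the contraction factor are
\begin{equation}
\Pi=\frac{4\pi}{\omega}(6p^2+8p+3),\qquad q=\min\Big\{\frac14,\,e^{-2\lambda\Pi}\Big\}.
\end{equation}
At the start of round $k=0,1,\dots$, the state consists of a box $B_k$, an estimate $\hat\theta_k\in B_k$, a radius $\rho_k$ and an integer $M_k$, with $M_0=1$. Let $\pi_k$ be the Euclidean projection onto $B_k$, and put
\[
a_k=\frac{\rho_k}{M_k},\quad s_k=\frac1{\sqrt{k+1}},\quad \sat(v)=\frac{v}{\max\{1,|v|\}}.
\]
Round $k$ uses $a=a_k$ and has four stages.

\begin{enumerate}
\item \emph{Estimation.} Measure $\hat H^k=\hat H(\hat\theta_k)$ and $\hat T^k=\hat T(\hat\theta_k)$. Set $\Lambda_k=(\hat T^k)^{-1}$ if $\hat T^k<0$, and $\Lambda_k=-I$ otherwise.

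\item \emph{Update.} Take one reading at each of the three candidates $\hat\theta_k$,
\begin{align*}
x^{\mathrm g}&=\pi_k\big(\hat\theta_k+s_k\hat H^k\big),\\
x^{\mathrm N}&=\pi_k\big(\hat\theta_k-\sat(\Lambda_k\hat H^k)\big).
\end{align*}
Let $\hat\theta_{k+1}$ be a candidate with the largest reading.

\item \emph{Test.} Measure $\hat H$ and $E$ at the $2p$ points
\[
z^{i,\sigma}=\hat\theta_{k+1}+\sigma\rho_k\Lambda_ke_i/|\Lambda_k| .
\]
The round \emph{passes} if \eqref{eq:test} holds at all of them.

\item \emph{Adaptation.} If the round passes, set
\begin{gather*}
B_{k+1}=B_k\cap Q(\hat\theta_{k+1},3\rho_k),\\
\rho_{k+1}=q\rho_k,\qquad M_{k+1}=\max\{1,M_k-1\}.
\end{gather*}
Otherwise set $B_{k+1}=B_k$, $\rho_{k+1}=\frac{k+1}{k+2}\rho_k$ and $M_{k+1}=M_k+1$.
\end{enumerate}

The matrix $\Lambda_k$ has two roles. It produces the Newton step, and it places the test points where $H$ is nearly parallel to the axes. The integer $M_k$ finds how small the amplitude must be relative to the test radius. The next assumption is needed only for the nonlocal statement.

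\begin{assumption}\label{as:2}
$G$ is concave on $U$, $\theta^*\in B_0$, and $U$ contains every point within distance $3\rho_0$ of $B_0$.
\end{assumption}

For $U=B_0=\R^p$, this asks only that $G$ be concave.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold, and let $\omega,\lambda>0$ be arbitrary. There is a constant $C$, depending only on $T^*$, $p$, $n$ and $\lambda/\omega$, with the following properties.

(a) Let $\rho_0$ and $B_0$ be such that Assumption~\ref{as:2} holds. For every compact $\Theta\subset B_0$ there are $C_0,\eps_0>0$ such that $\hat\theta_0\in\Theta$ and $0\le\eps\le\eps_0$ imply
\begin{equation}\label{eq:main}
|\theta(t)-\theta^*|\le C_0e^{-\lambda t}+C\eps^{1/(n+2)},\qquad t\ge0.
\end{equation}

(b) Without Assumption~\ref{as:2}, there is $\bar\rho>0$ such that, if $|\hat\theta_0-\theta^*|_\infty\le\rho_0\le\bar\rho$ and $B_0=Q(\hat\theta_0,\rho_0)$, then \eqref{eq:main} holds for every $\eps\ge0$, with $C_0=C\rho_0$.

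(c) In either case, if $d=0$, then $\hat\theta_k-\theta^*$ and $\hat H^k$ are $O(e^{-\lambda k\Pi})$, $\hat T^k\to T^*$ and $\Lambda_k\to(T^*)^{-1}$.
\end{theorem}

The constants $C_0$ and $\eps_0$ in (a) depend on the map, on $\Theta$ and on the design parameters. The noise gain $C$ does not depend on the initial estimate, and it depends on the map only through $T^*$.

\begin{IEEEproof}
A constant is called \emph{local} if it depends only on $T^*,p,n,q$. Let $\mu$ be the smallest eigenvalue of $-T^*$, and define the local constants $L=2|T^*|$, $\ell=4L+2$ and
\begin{equation}\label{eq:eta}
\eta=\min\Big\{\frac15,\ \frac{q\mu}{24p^2}\sqrt{\frac{\mu}{2L}}\Big\}.
\end{equation}
Choose a ball $V\subset U$ about $\theta^*$, of radius $r\le1$, on which $|T-T^*|\le\eta$. Then $T\le-\mu I/2$ and $|T|\le L$ on $V$. Write $\tilde\theta_k=\hat\theta_k-\theta^*$ and $\Delta(x)=G(\theta^*)-G(x)$. Steps 1--6 prove (a). There, concavity along rays from $\theta^*$ gives
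\begin{equation}\label{eq:growth}
\Delta(x)\ge\frac\mu4\min\{|x-\theta^*|^2,\ r|x-\theta^*|\},\quad x\in U.
\end{equation}

\emph{Step 1: Confinement.} Whatever the noise, the adaptation rule gives $B_{k+1}\subset B_k$, $M_k\le k+1$ and
\begin{equation}\label{eq:sched}
\begin{gathered}
q\rho_k\le\rho_{k+1}\le\rho_k,\qquad qa_k\le a_{k+1}\le a_k,\\
a_k\le\rho_k\le\rho_0/(k+1).
\end{gathered}
\end{equation}
Indeed, $a_{k+1}/a_k$ lies in $[q,2q]$ after a pass and in $[1/4,1]$ after a failure. Each segment probed in round $k$ lies within $3\rho_k$ of one of the candidates, and these belong to $B_k$. The round ends within $3\rho_k$ of $\hat\theta_{k+1}\in B_{k+1}$. Transfers are straight and the distance to a box is convex. Hence the input always stays within $3\rho_0$ of $B_0$, and
\begin{equation}\label{eq:conf}
\operatorname{dist}(\theta(t),B_k)\le3\rho_k/q\qquad\text{for all }t\ge k\Pi.
\end{equation}

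Call round $k$ \emph{accurate} if $c_n\eps\le\eta a_k^{n+2}$. By \eqref{eq:sched}, the accurate rounds are those with $k<k_*$, for some $k_*$ that is infinite exactly when $\eps=0$. By \eqref{eq:noise}, Lemma~\ref{lem:est} applies in every accurate round. Lemma~\ref{lem:test} and induction then give
\begin{equation}\label{eq:inbox}
\theta^*\in B_k\qquad\text{for }k\le k_*.
\end{equation}
The indices $k_1,k_2,k_3$ below will be independent of $\eps$, of the noise and of $\hat\theta_0\in\Theta$.

\emph{Step 2: Approach to $\theta^*$.} In an accurate round, Lemma~\ref{lem:read} and the choice of the largest reading give
\[
G_{a_{k+1}}(\hat\theta_{k+1})\ge G_{a_k}(\hat\theta_{k+1})\ge G_{a_k}(\hat\theta_k)-2\eta a_k^2 .
\]
Since $2\eta\sum a_k^2\le\rho_0^2$ by \eqref{eq:sched}, it follows that
\[
G(\hat\theta_k)\ge\min_{\Theta}G_{\rho_0}-\rho_0^2\qquad\text{for }k\le k_*.
\]
By \eqref{eq:growth}, these estimates lie in a fixed compact subset of $B_0$. By \eqref{eq:cert}, $\hat H^k$ is then uniformly bounded for $k<k_*$. All candidates of accurate rounds therefore lie in a fixed compact convex set $\mathcal K\subset B_0$. On $\mathcal K$, \eqref{eq:growth} gives $\Delta(x)\ge c|x-\theta^*|^2$ for some $c\in(0,1]$. In the rest of this step, $K$ denotes constants determined by $\mathcal K$, $\rho_0$ and the bounds of $H$ and $T$ within distance $3\rho_0$ of $\mathcal K$.

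Fix $k<k_*$, and abbreviate $x=\hat\theta_k$, $s=s_k$, $g=\hat H^k$. The point $x^{\mathrm g}$ maximizes $g^\top(z-x)-|z-x|^2/(2s)$ over $z\in B_k$. Compare it with $z=x+cs(\theta^*-x)$, which lies in $B_k$ by \eqref{eq:inbox}. Since $H(x)^\top(\theta^*-x)\ge\Delta(x)$ and $|g-H(x)|\le Ka_k$,
\begin{align*}
g^\top(x^{\mathrm g}-x)&\ge cs\,g^\top(\theta^*-x)-\tfrac12c^2s|\theta^*-x|^2\\
&\ge\tfrac12cs\Delta(x)-Ksa_k .
\end{align*}
Moreover $|x^{\mathrm g}-x|\le Ks$ and $a_k\le\rho_0s$. Taylor's formula thus gives $\Delta(x^{\mathrm g})\le(1-cs/2)\Delta(x)+Ks^2$. By Lemma~\ref{lem:read} and the selection rule, $\Delta(\hat\theta_{k+1})\le\Delta(x^{\mathrm g})+Ka_k^2$. Therefore
\[
\Delta(\hat\theta_{k+1})\le(1-cs_k/2)\Delta(\hat\theta_k)+Ks_k^2 .
\]
Because $s_k\to0$ and $\sum s_k=\infty$, the solution of the corresponding equality, started at $\max_\Theta\Delta$, tends to zero. Hence, for $k\le k_*$, $|\tilde\theta_k|$ is bounded by a fixed sequence that tends to zero. Define the local constant
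\[
C_1=3+(1+2/\mu)(L+\sqrt p\,\ell).
\]
Then there is $k_1$ such that
\begin{equation}\label{eq:near}
|\tilde\theta_k|+\rho_k\le r/C_1\qquad\text{for }k_1\le k\le k_*.
\end{equation}

\emph{Step 3: The error follows the amplitude.} Let $k_1\le k<k_*$. The estimation stage probes only inside $V$, so Lemma~\ref{lem:est} gives
\begin{equation}\label{eq:loc}
|\hat H^k-H(\hat\theta_k)|\le\sqrt p\,\ell a_k,\quad|\hat T^k-T^*|\le2p\eta\le\frac\mu2 .
\end{equation}
Thus $\hat T^k<0$, $|\Lambda_k|\le2/\mu$ and $|\hat H^k|\le L|\tilde\theta_k|+\sqrt p\,\ell a_k$. It follows that the saturation is inactive, and that all segments probed in the round lie within $C_1(|\tilde\theta_k|+\rho_k)\le r$ of $\theta^*$.

Since $\theta^*\in B_k$, the projection does not increase the distance to $\theta^*$. Using \eqref{eq:loc} and $|H(\hat\theta_k)-T^*\tilde\theta_k|\le\eta|\tilde\theta_k|$,
\begin{align*}
|x^{\mathrm N}-\theta^*|&\le|\Lambda_k|\,|\hat T^k\tilde\theta_k-\hat H^k|\\
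&\le\frac{6p\eta}{\mu}|\tilde\theta_k|+\frac{2\sqrt p\,\ell}{\mu}a_k .
\end{align*}
Lemma~\ref{lem:read} and the selection rule give
\[
\frac\mu4|\tilde\theta_{k+1}|^2\le\Delta(\hat\theta_{k+1})\le\frac L2|x^{\mathrm N}-\theta^*|^2+\Big(\frac L2+1\Big)a_k^2 .
\]
Taking square roots and using \eqref{eq:eta} yields
\[
|\tilde\theta_{k+1}|\le\frac q2|\tilde\theta_k|+A_0a_k
\]
with a local $A_0$. By \eqref{eq:sched}, the ratio $u_k=|\tilde\theta_k|/a_k$ satisfies
\begin{equation}\label{eq:u}
u_{k+1}\le u_k/2+A_0/q .
\end{equation}
Also $u_{k_1}\le r/(\rho_0q^{k_1})$. With the local constant $A=1+2A_0/q$, there is therefore $k_2\ge k_1$ such that
\begin{equation}\label{eq:follow}
|\tilde\theta_k|\le Aa_k\qquad\text{for }k_2\le k\le k_*.
\end{equation}

\emph{Step 4: The test passes when $M_k$ is large.} Let $k_2\le k<k_*$, $z=z^{i,\sigma}$ and $\gamma=\rho_k/|\Lambda_k|\ge\mu\rho_k/2$. By construction, $\hat T^k(z-\hat\theta_{k+1})=\sigma\gamma e_i$. On $V$ one has $|T-\hat T^k|\le3p\eta$, and \eqref{eq:follow} gives $|H(\hat\theta_{k+1})|\le LAa_k$. Hence
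\[
|H(z)-\sigma\gamma e_i|\le3p\eta\rho_k+LAa_k .
\]
By \eqref{eq:cert}, for every $j$,
\begin{gather*}
|\hat H_j(z)-\sigma\gamma(e_i)_j|+E_j(z)\le\xi,\\
\xi:=3p\eta\rho_k+(LA+2\ell)\rho_k/M_k .
\end{gather*}
Define the local integer $\bar M=\lceil8p(LA+2\ell)/\mu\rceil\ge2$. If $M_k\ge\bar M$, then $\xi\le\mu\rho_k/(4p)\le\gamma/(2p)$. The left side of \eqref{eq:test} is then at least $\gamma-\xi\ge(2p-1)\xi$, and the right side is at most $(2p-2)\xi$. So the round passes.

\emph{Step 5: Decay during accurate rounds.} For $k_2\le k<k_*$, the integer $M_k$ drops by one whenever it is at least $\bar M$, and otherwise grows by at most one. Since $M_{k_2}\le k_2+1$,
\begin{equation}\label{eq:M}
M_k\le\bar M\qquad\text{for }2k_2\le k\le k_*.
\end{equation}
If $N_k$ of the first $k$ rounds pass, then $M_k\ge1+k-2N_k$. In the range \eqref{eq:M}, this gives
\begin{equation}\label{eq:rho}
\rho_k\le\rho_0q^{(k-\bar M)/2}\le\rho_0q^{-(\bar M+1)/2}e^{-\lambda(k+1)\Pi}.
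\end{equation}
Now set
\[
k_3=2k_2+\bar M,\qquad\eps_0=\eta\,(\rho_0q^{k_3})^{n+2}/c_n .
\]
For $\eps\le\eps_0$, \eqref{eq:sched} gives $k_*>k_3$. Up to time $k_3\Pi$, the input stays within $3\rho_0$ of $\mathcal K$. In a round with $k_3\le k<k_*$, the input starts within $3\rho_k/q$ of $\hat\theta_k$, and it probes within $C_1(A+1)\rho_k$ of $\theta^*$. By \eqref{eq:follow} and \eqref{eq:rho}, throughout that round
\begin{equation}\label{eq:mid}
|\theta(t)-\theta^*|\le C_2\rho_0e^{-\lambda t}
\end{equation}
with a local $C_2$. This proves \eqref{eq:main} for $t<k_*\Pi$.

\emph{Step 6: After the noise takes over.} Let $k_*<\infty$. At least one of the rounds $k_*-\bar M,\dots,k_*-1$ passes, since $\bar M-1$ consecutive failures raise $M_k$ to at least $\bar M$ and Step~4 then applies. Thus $B_{k_*}$ lies in a cube of half-width at most $3q^{-\bar M}\rho_{k_*}$. It contains $\theta^*$ by \eqref{eq:inbox}. Round $k_*$ is not accurate, so \eqref{eq:M} gives
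\[
\rho_{k_*}\le\bar Ma_{k_*}<\bar M(c_n\eps/\eta)^{1/(n+2)} .
\]
Later tests may give false conclusions, but \eqref{eq:conf} holds regardless. For all $t\ge k_*\Pi$, therefore,
\[
|\theta(t)-\theta^*|\le(6\sqrt p+3)\,q^{-\bar M}\bar M\Big(\frac{c_n\eps}{\eta}\Big)^{1/(n+2)} .
\]
The coefficient is local, and (a) is proved.

\emph{Step 7: Parts (b) and (c).} Take $\bar\rho=r/(C_1(2\sqrt p+1))$. In the setting of (b), Assumption~\ref{as:2} holds with $U$ replaced by the interior of $V$. Since $\hat\theta_k,\theta^*\in B_0$, \eqref{eq:near} holds with $k_1=0$. Also $u_0\le\sqrt p$, so by \eqref{eq:u} the indices $k_2$ and $k_3$ can be taken local. Then $\eps_0^{1/(n+2)}$ is a local multiple of $\rho_0$. By Step~1, $|\theta(t)-\theta^*|\le(2\sqrt p+3)\rho_0$ for all $t$ and all noise. This bound covers both $t\le k_3\Pi$ and $\eps>\eps_0$ with local constants. The remaining cases are \eqref{eq:mid} and Step~6, which proves (b).

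If $d=0$, take $\eps=0$, so that $k_*=\infty$. The rates in (c) follow from \eqref{eq:loc}, \eqref{eq:follow} and \eqref{eq:rho}. The limits follow from Lemma~\ref{lem:est}, applied with zero reading error, and the continuity of $T$.
\end{IEEEproof}

\section{Continuous-Time ES with Simultaneous Probing}\label{sec:ct}

Locally, and for small rates, no switching logic is needed. Let $n=1$ and $S(t)=[\sin\omega_1t\ \cdots\ \sin\omega_pt]^\top$. Assume that $S$ has a period $\Pi_S$ and that
\begin{equation}\label{eq:freq}
\sum_i\nu_i\omega_i\ne0\quad\text{for }\nu\in\mathbb Z^p,\ \sum_i|\nu_i|\in\{2,4,6\}.
\end{equation}
This is a compact form of the conditions listed in the appendix of \cite{GO}. Demodulation is replaced by a least-squares fit against the applied input, a device used for gradient estimation in \cite{Hunnekens}. The amplitude decays as in \cite{YDK}, and the update speed is limited in proportion to it. Let $\phi(\theta)$ be the vector of monomials of degree at most three, and set
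\begin{equation}\label{eq:ct1}
\begin{aligned}
\theta&=\hat\theta+aS(t),&a(t)&=a_0e^{-\lambda t},\\
\dot R&=-7\lambda R+\phi(\theta)\phi(\theta)^\top,&R(0)&=0,\\
\dot v&=-7\lambda v+\phi(\theta)y,&v(0)&=0.
\end{aligned}
\end{equation}
The estimate $\hat\theta$ is held constant on $[0,\Pi_S]$. Afterwards, let $\hat h_t=\phi^\top R^{-1}v$, let $\hat H$ and $\hat T$ be the gradient and Hessian of $\partial\hat h_t/\partial\theta_m$ at $\hat\theta$, and apply
\begin{equation}\label{eq:ct2}
\dot{\hat\theta}=-4\lambda a\,\sat(\Lambda\hat H/a),\qquad\Lambda=(\hat T^2+aI)^{-1}\hat T .
\end{equation}

\begin{theorem}\label{thm:ct}
Under \eqref{eq:freq}, there is $\bar\lambda>0$, depending only on $S$ and $\Pi_S$, with the following property. Let $0<\lambda\le\bar\lambda$, and let $h\in\mathcal C^3$ satisfy Assumption~\ref{as:1} with $n=1$. Then there are $\bar a,C>0$ such that, if $|\hat\theta(0)-\theta^*|\le a_0\le\bar a$, the solution of \eqref{eq:ct1}--\eqref{eq:ct2} exists for all $t\ge0$ and, for every $\eps\ge0$,
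\[
|\theta(t)-\theta^*|\le(2+\sqrt p)\,a_0e^{-\lambda t}+C\eps^{1/3}.
\]
\end{theorem}

\begin{IEEEproof}
Whatever the noise, \eqref{eq:ct2} gives
\begin{equation}\label{eq:travel}
|\hat\theta(t)-\hat\theta(s)|\le4\big(a(s)-a(t)\big),\qquad s\le t.
\end{equation}
For small $\bar a$, the input thus stays in a compact subset of $U$. Fix $t\ge\Pi_S$ and put $\zeta(s)=(\theta(s)-\hat\theta(t))/a(t)$. On $[t-\Pi_S,t]$,
\[
|\zeta(s)-S(s)|\le(4+\sqrt p)(e^{\lambda\Pi_S}-1).
\]
By Lemma~\ref{lem:pe} in the Appendix and continuity, there are $\bar\lambda<\ln2/\Pi_S$ and $c>0$ such that, for $\lambda\le\bar\lambda$ and all polynomials $P$ of degree at most three,
\begin{equation}\label{eq:pe}
\int_0^te^{-7\lambda(t-s)}P(\zeta(s))^2\,\dif s\ge c\|P\|^2 .
\end{equation}
Here $\|P\|$ is the norm of the coefficient vector. In particular $R(t)>0$. The right-hand side of the system is measurable in $t$ and locally Lipschitz in the state where $R>0$. The state has a limit at any finite time, and \eqref{eq:pe} holds there too, so the solution is unique and global.

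Let $h_3$ be the cubic Taylor polynomial of $h$ at $\theta^*$, let $z=(\hat\theta-\theta^*)/a$, and let $\eta>0$ be small. Choose $\bar a$ so that $|h-h_3|\le\eta a^3$ within distance $(2+\sqrt p)a$ of $\theta^*$, for every $a\le\bar a$. Suppose that $|z|\le2$ on $[0,t]$ and $\eps\le\eta a(t)^3$. Then
\[
|y(s)-h_3(\theta(s))|\le2\eta\,a(t)^3e^{3\lambda(t-s)},\qquad s\le t.
\]
The signal $(\hat h_t-h_3)(\theta(\cdot))$ is an orthogonal projection of $y-h_3(\theta(\cdot))$ for the weight in \eqref{eq:pe}. The polynomial
\[
P(\zeta)=a(t)^{-3}(\hat h_t-h_3)\big(\hat\theta(t)+a(t)\zeta\big)
\]
therefore satisfies $c\|P\|^2\le4\eta^2/\lambda$. Differentiating $P$ at zero gives $\hat T=T^*+O(\eta)$ and $\hat H/a=T^*z+O(\eta)$. Fix $\eta$, and then $\bar a$, so small that $\Lambda\hat H/a=z+b$ with $|b|\le1/4$. Then $\dot z=\lambda z-4\lambda\sat(z+b)$, and at $|z|=2$,
\[
z^\top\dot z\le4\lambda-4\lambda\,\frac{4-1/2}{9/4}<0 .
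\]
Since $|z|<2$ on $[0,\Pi_S]$, it follows that $|z|\le2$ up to the time $t_*=\inf\{t\ge0:\eta a(t)^3\le\eps\}$. This proves the estimate for $t\le t_*$. For $t>t_*$, \eqref{eq:travel} gives
\[
|\theta(t)-\theta^*|\le(6+\sqrt p)\,a(t_*)\le(6+\sqrt p)(\eps/\eta)^{1/3},
\]
which completes the proof.
\end{IEEEproof}

\section{Limits of Unbiased ES}\label{sec:lower}

Let $\mathcal H$ be the class of maps that satisfy Assumption~\ref{as:1} on $U=\R^p$ with $G$ concave. Let $\mathcal H'$ be the larger, unimodal class in which concavity is replaced by two conditions: $\theta^*$ is the only critical point of $G$, and $G(\theta)\to-\infty$ as $|\theta|\to\infty$.

A \emph{controller} is any deterministic causal rule, with a fixed initialization, that produces a measurable, locally bounded input from $y$ and has unique closed-loop solutions. It is \emph{exact} on a class if, with $d=0$, $\theta(t)$ converges to the maximizer of $G$ for every map in the class. The algorithm of Section~\ref{sec:alg} with $B_0=\R^p$ is exact on $\mathcal H$.

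\begin{theorem}\label{thm:lower}
Fix any $h\in\mathcal H$.

(a) There are $c>0$, depending only on $T^*,p,n$, and $\eps_1>0$ with the following property. For every controller exact on $\mathcal H$ and every $\eps\in(0,\eps_1]$, some noise with $|d|\le\eps$ gives
\[
\lim_{t\to\infty}|\theta(t)-\theta^*|\ge c\,\eps^{1/(n+2)} .
\]

(b) Let $n=1$ and $p\ge2$. For every controller exact on $\mathcal H'$ and all $\eps,b>0$, some noise with $|d|\le\eps$ gives $\lim_{t\to\infty}|\theta(t)-\theta^*|=b$.

(c) For every controller exact on $\mathcal H$ and every $v\in\R^p$, some bounded noise with $d(t)\to0$ gives $\theta(t)\to\theta^*+v$.
\end{theorem}

\begin{IEEEproof}
All parts use the classical comparison of two indistinguishable problems, as in regularization theory \cite{Bak} and local minimax analysis \cite{ZCDL}. Run the controller without noise on a second map $h_1$ on which it is exact, and set $d(t)=h_1(\theta(t))-h(\theta(t))$. The same input and output solve the closed loop for $h$ with this noise. So the input tends to the maximizer $\theta^1$ of $G^1=\partial^nh_1/\partial\theta_m^n$.

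(a) Let $\mu$ and $L$ be as in the proof of Theorem~\ref{thm:main}. Fix a smooth $\varphi$, supported in the unit ball, such that $|\varphi|\le1$ and $\psi=\partial^n\varphi/\partial\theta_m^n$ has $\nabla\psi(0)\ne0$. Put $\kappa=\mu/(4\max|\nabla^2\psi|)$, $s=(\eps/\kappa)^{1/(n+2)}$ and
\[
h_1(\theta)=h(\theta)+\eps\varphi\big((\theta-\theta^*)/s\big).
\]
Then $|h_1-h|\le\eps$ and $G^1=G+\kappa s^2\psi((\theta-\theta^*)/s)$. For small $\eps$, one has $|T-T^*|\le\mu/2$ on the ball of radius $s$ about $\theta^*$. On that ball $-LI\le\nabla^2G^1\le-\mu I/4$, and outside it $G^1=G$. So $G^1$ is concave and attains its maximum. The maximizer lies in the ball, since $H\ne0$ outside. Hence $h_1\in\mathcal H$, and
\[
L|\theta^1-\theta^*|\ge|\nabla G^1(\theta^*)|=\kappa s|\nabla\psi(0)| .
\]

(b) Take $v=be_j$ with $j\ne m$, and let $J$ be the segment from $\theta^*$ to $\theta^*+v$. Choose a smooth vector field equal to $-v$ on $J$ and supported within distance $s\le1$ of $J$. Its time-one flow $\Psi$ is a diffeomorphism that fixes all points outside this neighborhood, and $\Psi(\theta^*+v)=\theta^*$. The function $G^1=G\circ\Psi$ has the single critical point $\theta^*+v$. It has a negative definite Hessian there and tends to $-\infty$ at infinity. The map
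\[
h_1(\theta)=h(\theta)+\int_{-\infty}^0(G^1-G)(\theta+ue_m)\,\dif u
\]
has slope $G^1$, so $h_1\in\mathcal H'$. The integrand vanishes outside an interval of length $2s$. It is bounded by the oscillation of $G$ within distance one of $J$. Hence $|h_1-h|\le\eps$ for small $s$.

(c) Take $h_1(\theta)=h(\theta-v)+h(\theta^*+v)-h(\theta^*)$. Then $\theta^1=\theta^*+v$, and the continuous function $h_1-h$ vanishes at $\theta^1$.
\end{IEEEproof}

By (a), the exponent in \eqref{eq:main} is optimal on each individual map, even a polynomial. This concerns exact controllers only. It does not restrict a biased design tuned to a known noise level and to additional smoothness. By (c), the supremum of $|d|$ in \eqref{eq:main} cannot be replaced by its upper limit.

\section{Illustrative Example}\label{sec:ex}

For the cubic map simulated in \cite{GO}, the noise-free algorithm can be evaluated by hand. There $n=m=1$ and $p=2$. With $\tilde\theta=\theta-[1\ \ 2]^\top$,
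\[
G(\theta)=1+\frac12\tilde\theta^\top T^*\tilde\theta,\qquad T^*=\begin{bmatrix}-2&-1\\-1&-4\end{bmatrix}.
\]
The slope is concave on $\R^2$, so Theorem~\ref{thm:main}(a) applies with $B_0=\R^2$ and any $\hat\theta_0$, $\rho_0$, $\omega$ and $\lambda$. Adding any continuous function of $\theta_2$ to the map changes no reading.

The density $w$ has variance $1/4$, so $G_a=G-a^2/4$. Thus $\hat H=H$ and $\hat T=T^*$ at every amplitude, and \eqref{eq:E} gives $E_1=11a/4$ and $E_2=15a/4$. Once $|\hat\theta_k-\theta^*|\le1$, the Newton candidate equals $\theta^*$ and is selected. The test points then have $H(z^{i,\sigma})=\sigma(3-\sqrt2)\rho_ke_i$, and \eqref{eq:test} reduces to $(3-\sqrt2)M_k>41/4$, that is, $M_k\ge7$. Eventually $M_k$ alternates between $6$ and $7$ and every second round passes, as allowed for in the choice of $q$.

\section{Conclusions}\label{sec:con}

A nondegenerate directional inflection point can be reached exactly, at an assigned exponential rate, by an algorithm that also tolerates bounded noise of unknown size. The guarantee is local under the hypothesis of \cite{GO}. It extends to all initial estimates when the slope is concave and the noise is below a threshold. The cube-root dependence on the noise is the best possible for a deterministic algorithm that is exact on the concave class.

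The constants have not been optimized, and the proved noise gain grows with $\lambda/\omega$. The algorithms do not reacquire a target that moves after the probing has decayed. Dynamic plants, and noise above the threshold on an unbounded search domain, are not treated here.

\appendices
\section{Excitation by the Probing Frequencies}

The following is a linear independence property of the kind identified in \cite{Servo}.

\begin{lemma}\label{lem:pe}
Under \eqref{eq:freq}, there is $c_S>0$ such that the mean of $P(S(t))^2$ over any interval of length $\Pi_S$ is at least $c_S\|P\|^2$, for every polynomial $P$ of degree at most three.
\end{lemma}

\begin{IEEEproof}
Consider a monomial of degree at most six in $\sin\tau_1,\dots,\sin\tau_p$. If its degree is odd, its mean over the torus and its mean along $\tau_i=\omega_it$ both vanish by symmetry. If its degree is even, its Fourier modes $\nu$ have $\sum|\nu_i|\in\{0,2,4,6\}$. By \eqref{eq:freq}, only $\nu=0$ contributes to the time mean, so the two means agree again. The time mean of $P(S)^2$ is therefore the torus mean of $P(\sin\tau_1,\dots,\sin\tau_p)^2$. This is a positive definite quadratic form in the coefficients, because a polynomial that vanishes on $[-1,1]^p$ is zero.
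\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{KW} M. Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, pp.~595--601, 2000.

\bibitem{TP} A. R. Teel and D. Popovi\'c, ``Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming,'' in \emph{Proc. American Control Conf.}, 2001.

\bibitem{TNM} Y. Tan, D. Ne\v{s}i\'c, and I. Mareels, ``On non-local stability properties of extremum seeking control,'' \emph{Automatica}, vol.~42, pp.~889--903, 2006.

\bibitem{GKN} A. Ghaffari, M. Krsti\'c, and D. Ne\v{s}i\'c, ``Multivariable Newton-based extremum seeking,'' \emph{Automatica}, vol.~48, pp.~1759--1767, 2012.

\bibitem{Vinther} K. Vinther, H. Rasmussen, R. Izadi-Zamanabadi, and J. Stoustrup, ``Single temperature sensor superheat control using a novel maximum slope-seeking method,'' \emph{Int. J. Refrigeration}, vol.~36, 2013.

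\bibitem{MK} G. Mills and M. Krsti\'c, ``Maximizing map sensitivity and higher derivatives via extremum seeking,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{GO} A. Ghaffari and T. R. Oliveira, ``Second-order Newton-based extremum seeking for multivariable static maps,'' arXiv:2404.01103, 2024.

\bibitem{Servo} D. James-Kavanaugh, P. McNamee, Q. Wang, and Z. Nili Ahmadabadi, ``Servos for local map exploration onboard nonholonomic vehicles for extremum seeking,'' arXiv:2509.16365, 2025.

\bibitem{MAK} P. McNamee, Z. Nili Ahmadabadi, and M. Krsti\'c, ``Extremum seeking (ES) is practically stable whenever model-based ES is stable,'' arXiv:2507.15713, 2025.

\bibitem{YDK} C. T. Yilmaz, M. Diagne, and M. Krsti\'c, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300.

\bibitem{BBN} A. S. Berahas, R. H. Byrd, and J. Nocedal, ``Derivative-free optimization of noisy functions via quasi-Newton methods,'' \emph{SIAM J. Optim.}, vol.~29, 2019.

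\bibitem{ALT} A. Akhavan, S. Louati, and A. B. Tsybakov, ``Gradient-free stochastic optimization of derivatives under strong convexity,'' arXiv:2607.07249, 2026.

\bibitem{MKA} P. McNamee, M. Krsti\'c, and Z. Nili Ahmadabadi, ``Extremum seeking is stable for scalar maps that are strictly but not strongly convex,'' arXiv:2405.12908, 2024.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Agarwal} A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, ``Stochastic convex optimization with bandit feedback,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{CSV} A. R. Conn, K. Scheinberg, and L. N. Vicente, \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{Feng} O. Y. Feng, Y. Chen, Q. Han, R. J. Carroll, and R. J. Samworth, ``Nonparametric, tuning-free estimation of S-shaped functions,'' \emph{J. R. Stat. Soc. Ser. B}, vol.~84, 2022.

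\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd~ed. Cambridge Univ. Press, 1944.

\bibitem{Hunnekens} B. G. B. Hunnekens, M. A. M. Haring, N. van de Wouw, and H. Nijmeijer, ``A dither-free extremum-seeking control approach using 1st-order least-squares fits for gradient estimation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{Bak} A. B. Bakushinskii, ``Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~24, 1984.

\bibitem{ZCDL} Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty, ``Local minimax complexity of stochastic convex optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\end{thebibliography}

\end{document}
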